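# Learning Convex Polytopes and Halfspaces on the Grid: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegedűs proved that, for fixed $d$, a convex concept over $\{0,\ldots,n-1\}^d$ with $m$ vertices is learnable in polynomial time from $O(m^{\lfloor d/2\rfloor})$ optimization queries. He deduced $poly(\log n)$ time algorithms for intersections of halfspaces (with superset or disjointness queries) and for single halfspaces (with membership queries). We give short, self-contained proofs of these results with the same bounds. The learner is a single loop, with no initialization phase and no special treatment of lower-dimensional targets. The application to halfspaces needs neither integer programming nor lattice basis reduction, as the pigeonhole principle takes their place.

## 1 Introduction

A convex concept over the grid $X=\{0,\ldots,n-1\}^d$ can be learned by collecting the vertices of its convex hull. The main theorem of Hegedűs [9, Theorem 3.2] says that for fixed $d$ this takes polynomial time and $O(m^{\lfloor d/2\rfloor})$ optimization queries, where $m$ is the number of vertices. Its consequences [9, Theorems 3.3, 4.4 and 4.7] concern superset, disjointness and membership queries, the last building on work of Shevchenko [16]. We prove all four statements.

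The algorithm of [9] finds the affine hull of the target and a starting simplex, changes coordinates if necessary, and then tests the facets of a growing polytope (see [5, 7] for related methods). The analysis and the applications use three outside results: McMullen's Upper Bound Theorem [12], the bound of Cook *et al.* [3] on the number of vertices of an integer hull, and Lenstra's integer programming algorithm [11]. Later algorithms [10, 17] reduce the number of membership queries to $O((\log n)^d)$, but they too have to count and list the vertices of integer hulls. Chirkov and Zolotykh [2] gave a transparent proof of the count, which triangulates the polytope and covers each simplex by parallelepipeds.

We simplify three steps.

1. *Learning.* We maintain the polytope of normalized inequalities satisfied by the points found so far. It is nonempty and bounded even when no point has been found, so the starting simplex, the affine hull and the change of coordinates are not needed.
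2. *Counting.* One choice of a maximal determinant replaces the triangulation and the covering.
3. *Listing.* Once the slacks of a vertex are guessed up to a factor of two, a halving recursion produces $d$ independent integral affine functions that are bounded by a constant at that vertex. This leaves a constant number of candidates, and replaces Lenstra's algorithm.

Several ideas are borrowed. Testing the vertices of a dual polyhedron is familiar from multiobjective optimization [6]. Lemma 3.1 is Seidel's argument [14], written so that degenerate polytopes need no perturbation. Grouping lattice points by the magnitudes of their slacks goes back to [15, 8, 3]. The three-point comparison in Lemma 4.2 appears in [2], and the maximal determinant is the usual construction of an Auerbach basis. Enumerating along thin integral directions is Lenstra's idea [11], and guessed slacks are used in [4] to reduce exact integer programming to approximate integer programming. The simulations of one query type by another are those of [9, 16]. We are not aware of an earlier use of the recursion in Lemma 4.4.

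## 2 Preliminaries

Throughout, $d\ge1$ is fixed, $n\ge2$, and implied constants may depend on $d$. For a concept $c\subseteq X$, let $\mathrm{CH}(c)$ be its convex hull and $\mathrm{vert}(c)$ the vertex set of that hull. The class $\mathrm{POLYTOPE}_n^d$ consists of the concepts with $c=\mathrm{CH}(c)\cap X$, represented by $\mathrm{vert}(c)$. The class $\mathrm{HALFSPACE}_n^d$ consists of the sets $\{x\in X\mid w\cdot x\ge t\}$ with real $w,t$. Intersections of $k$ such sets form the class $k\text{-HALFSPACE}_n^d$.

We use the query models of [1, 9]. Let $c$ be the target. A *membership query* asks whether $x\in c$. A *superset query* asks whether $c\subseteq h$, and a *disjointness query* whether $c\cap h=\emptyset$. For these two, a negative answer comes with a witness, and the query is *proper* if $h$ belongs to the class being learned. An *optimization query* $a\in\mathbb Q^d$ returns some point of $c$ minimizing $a\cdot x$, or reports that $c$ is empty.

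We identify an affine function $u(x)=u_0+u_1x_1+\cdots+u_dx_d$ with its coefficient vector in $\mathbb R^{d+1}$, and write $\nabla u=(u_1,\ldots,u_d)$. A number, vector or affine function is *small* if its entries are integers of absolute value $n^{O(1)}$.

We use only the basic facts about polyhedra [13, Chapter 8]. A nonempty polyhedron in $\mathbb R^{d+1}$ whose constraint matrix has rank $d+1$ has a vertex. Each vertex is determined by $d+1$ linearly independent tight constraints. A bounded polyhedron is the convex hull of its vertices. Thus, given $N$ constraints with small coefficients, we can list the vertices in $poly(N,\log n)$ time by trying all $(d+1)$-subsets. By Cramer's rule, each vertex becomes small on multiplication by a suitable positive integer.

Finally, put $Q=(2d)^{d-1}$. *Dirichlet's principle* says that for any reals $\mu_1,\ldots,\mu_{d-1}$ there is an integer $1\le q\le Q$ such that every $q\mu_j$ is within $1/(2d)$ of an integer. Indeed, cut $[0,1)^{d-1}$ into $Q$ cubes of side $1/(2d)$. Two of the points $0,\mu,\ldots,Q\mu$, reduced modulo 1, lie in the same cube, and we take their difference.

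## 3 Learning convex polytopes

For $V\subseteq X$ define

$$K(V)=\{u\in[-1,1]^{d+1}\mid u(v)\ge0\text{ for all }v\in V\}.$$

This polytope is given by $2d+2$ *cube constraints* and $|V|$ homogeneous *point constraints*. It always contains $0$, it shrinks as $V$ grows, and $K(c)=K(\mathrm{vert}(c))$. The learner will cut the cube $K(\emptyset)$ down to $K(c)$. We first bound the size of the result.

**Lemma 3.1.** *If $|V|=m\ge1$, then $K(V)$ has $O(m^{\lfloor d/2\rfloor})$ vertices.*

**Proof:** Fix a linear function $g$ on $\mathbb R^{d+1}$ taking distinct values at the vertices. Let $u\neq0$ be a vertex, and let $\ell_0\ge0,\ldots,\ell_d\ge0$ be linearly independent constraints tight at $u$. As affine functions on $\mathbb R^{d+1}$,

$$g-g(u)=\lambda_0\ell_0+\cdots+\lambda_d\ell_d$$

for some reals $\lambda_i$. Since $u\ne0$, at most $d$ of the $\ell_i$ are point constraints. Hence for some sign $\varepsilon=\pm1$ the set $S=\{\ell_i\mid\varepsilon\lambda_i<0\}$ contains at most $\lfloor d/2\rfloor$ point constraints. The identity shows that $u$ minimizes $\varepsilon g$ among the vertices at which all of $S$ is tight. So the pair $(\varepsilon,S)$ determines $u$, and there are at most $2^{2d+3}(m+1)^{\lfloor d/2\rfloor}$ such pairs. ∎

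**Theorem 3.2.** [9, Theorem 3.2] *For fixed $d\ge1$, the class $\mathrm{POLYTOPE}_n^d$ is learnable from optimization queries. A target with $m\ge1$ vertices takes $O(m^{\lfloor d/2\rfloor})$ queries and $poly(m,\log n)$ time. The empty target takes one query.*

```
(1)  V ← ∅
(2)  while K(V) has a vertex u that has not been tested do
(3)      test u: find v ∈ vert(c) minimizing u over c, and add v to V
(4)  output V
```

Figure 1: *The learning algorithm*

**Proof:** We use the algorithm in Figure 1.

*A test takes one query.* Scale $u$ by a positive factor so that it is small, and ask the small query

$$a=n^d\,\nabla u+(1,n,\ldots,n^{d-1}).$$

The function $x_1+nx_2+\cdots+n^{d-1}x_d$ maps $X$ injectively into $[0,n^d-1]$. Therefore $a\cdot x$ has a unique minimizer over $c$, and this point also minimizes $u$. A unique minimizer is a vertex. If the oracle reports that $c$ is empty, we stop.

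*The tests are few.* Suppose that the test of $u$ returns $v$. If $u(v)<0$, then $v$ is new, because $u$ belonged to $K(V)$. This happens at most $m$ times. If $u(v)\ge0$, then $u\in K(c)$. Being a vertex of the larger polytope $K(V)$, it is a vertex of $K(c)$. No $u$ is tested twice, so by Lemma 3.1 there are at most $m+O(m^{\lfloor d/2\rfloor})$ tests. This is $O(m^{\lfloor d/2\rfloor})$, since $m\le2$ when $d=1$. Each round takes $poly(m,\log n)$ time, as $K(V)$ has at most $m+2d+2$ constraints.

*The output is correct.* At the end, each vertex $u$ of $K(V)$ has been tested, so it attains its minimum over $c$ at a point of $V$. That minimum is nonnegative, and hence $K(V)\subseteq K(c)$. If some $w\in\mathrm{vert}(c)$ were missing from $V$, there would be an affine function negative at $w$ and nonnegative on $V$. After scaling it would lie in $K(V)\setminus K(c)$. Thus $V=\mathrm{vert}(c)$. ∎

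**Theorem 3.3.** [9, Theorem 3.3] *For fixed $d\ge1$, the class $\mathrm{POLYTOPE}_n^d$ is learnable in polynomial time from superset queries, and also from disjointness queries. A target with $m\ge1$ vertices takes $O(m^{\lfloor d/2\rfloor}\log n)$ queries, and the empty target takes $O(\log n)$.*

**Proof:** Let $a$ be a small optimization query, and put $H_\theta=\{x\in X\mid a\cdot x\le\theta\}$. The disjointness query $H_\theta$, or the superset query $X\setminus H_\theta$, returns a point of $c\cap H_\theta$ if there is one. Use binary search over the integers $|\theta|\le n\|a\|_1$. After $O(\log n)$ queries it finds the least $\theta$ for which a point is returned, or shows that $c$ is empty. The point returned for that $\theta$ answers the query $a$. ∎

All these queries are halfspaces with small coefficients. If they must be presented as lists of vertices, Lemma 4.4 below converts each of them in $poly(\log n)$ time.

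## 4 Learning intersections of halfspaces

We start with the standard bound on weights, in a form that also computes them.

**Lemma 4.1.** *Every $c\in\mathrm{HALFSPACE}_n^d$ equals $\{x\in X\mid s(x)>0\}$ for a small affine function $s$. Such an $s$ can be computed in polynomial time from $V=\mathrm{vert}(c)$ and $W=\mathrm{vert}(X\setminus c)$.*

**Proof:** Consider the polyhedron of affine functions $u$ with $u\ge1$ on $V$ and $u\le0$ on $W$. It is nonempty, since $X$ is finite and a defining inequality of $c$ can be shifted slightly and scaled. Its constraint matrix has rank $d+1$, since $\mathrm{CH}(V\cup W)=\mathrm{CH}(X)$. Take a vertex and clear denominators to obtain $s$. By convexity, $s\ge1$ on $c$ and $s\le0$ on $X\setminus c$. ∎

Let $c\in k\text{-HALFSPACE}_n^d$. Adding the $2d$ functions $x_j+1$ and $n-x_j$ to those given by the lemma, we can write

$$c=\{x\in\mathbb Z^d\mid s_1(x)>0,\ldots,s_r(x)>0\},\qquad r=k+2d,$$

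where the $s_i$ are small and the vectors $a_i=\nabla s_i$ span $\mathbb R^d$. Let $M$ be a small number bounding, in absolute value, the coefficients of the $s_i$ and their values on $X$. The *slacks* $s_i(x)$ of a point $x\in c$ then lie in $[1,M]$.

Both counting and listing rest on one property of vertices:

$$\text{if }v\in\mathrm{vert}(c)\text{ and }0\ne z\in\mathbb Z^d,\text{ then }s_i(v)\le|a_i\cdot z|\text{ for some }i.\tag{1}$$

Otherwise both $v+z$ and $v-z$ would lie in $c$.

**Lemma 4.2.** (cf. [3]) *A concept $c\in k\text{-HALFSPACE}_n^d$ has $O(k^d(\log n)^{d-1})$ vertices.*

**Proof:** Put $\rho=1+1/(2d)$. For each vertex $v$ choose indices $i_1,\ldots,i_d$ maximizing

$$\left|\det\bigl(a_{i_1}/s_{i_1}(v),\ldots,a_{i_d}/s_{i_d}(v)\bigr)\right|.$$

The maximum is positive because the $a_i$ span $\mathbb R^d$. Label $v$ by these indices and by the $d-1$ integers $\lfloor\log_\rho s_{i_j}(v)\rfloor$, $j<d$. There are $O(k^d(\log n)^{d-1})$ possible labels, so it suffices to show that no three vertices share one.

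Suppose that three do, and renumber so that $i_j=j$. Among the three, let $v$ have the largest value of $s_d$. All three values of $s_d$ lie in $(0,s_d(v)]$, so two of them differ by at most $s_d(v)/2$. Let $z\neq0$ be the difference of the corresponding vertices. For each $j<d$, the three values of $s_j$ lie in a common interval $[\rho^e,\rho^{e+1})$, whose length is $\rho^e/(2d)$. Hence

$$\frac{|a_d\cdot z|}{s_d(v)}\le\frac12,\qquad\frac{|a_j\cdot z|}{s_j(v)}\le\frac1{2d}\quad(j<d).$$

By Cramer's rule and maximality, every $a_i/s_i(v)$ is a linear combination of $a_1/s_1(v),\ldots,a_d/s_d(v)$ with coefficients in $[-1,1]$. So $|a_i\cdot z|/s_i(v)\le\frac12+\frac{d-1}{2d}<1$ for every $i$, contradicting (1). ∎

**Theorem 4.3.** [9, Theorem 4.4] *Fix $d\ge1$ and $\alpha\ge0$, and let $k(n)=O((\log n)^\alpha)$. The vertices of a target in $k(n)\text{-HALFSPACE}_n^d$ can be found in $poly(\log n)$ time with*

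$$O\bigl((\log n)^{(d\alpha+d-1)\lfloor d/2\rfloor+1}\bigr)$$

*proper superset queries, or with that many proper disjointness queries.*

**Proof:** Apply Theorem 3.3, where $m=O((\log n)^{d\alpha+d-1})$ by Lemma 4.2. Every query is a halfspace and is therefore proper. ∎

For membership queries we must list the vertices of a *known* halfspace. The idea is as follows. The coordinate functions are at most $n$ at a vertex $v$. We repeatedly trade them for integral affine functions that are about half as large at $v$, until only a constant number of values remain possible.

**Lemma 4.4.** (cf. [9, Lemma 3.4]) *Given a small affine function $s$, the vertices of $c=\{x\in X\mid s(x)>0\}$ can be listed in $poly(\log n)$ time.*

**Proof:** Here $r=2d+1$. A *guess* is a tuple $\sigma=(\sigma_1,\ldots,\sigma_r)$ of powers of two in $[1,2M]$. It *fits* a vertex $v$ if $s_i(v)\le\sigma_i\le2s_i(v)$ for all $i$. There are $O((\log n)^r)$ guesses, and every vertex is fitted by one of them.

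For each guess we construct integral affine functions $F_1,F_2,\ldots$, starting with $F_j(x)=x_j$ for $j\le d$. Any $d$ consecutive functions will have linearly independent gradients, and every vertex $v$ fitted by the guess will satisfy

$$|F_t(v)|\le2Q+1+\tfrac12\max_{t-d\le j<t}|F_j(v)|\qquad(t>d).\tag{2}$$

*Construction of $F_t$.* Let $j$ range over the $d-1$ indices preceding $t$. Compute a nonzero integer vector $z$ with greatest common divisor 1 that is orthogonal to all the $\nabla F_j$. Euclid's algorithm gives $g\in\mathbb Z^d$ with $g\cdot z=1$. Choose $i$ maximizing $|a_i\cdot z|/\sigma_i$. Then $a_i\cdot z\ne0$, and we put

$$G=s_i/(a_i\cdot z).$$

If the guess fits $v$, the maximum is at least $1/2$ by (1), and so $|G(v)|\le\sigma_i/|a_i\cdot z|\le2$.

Since $\nabla G\cdot z=1=g\cdot z$, we can solve $g-\nabla G=\sum_j\mu_j\nabla F_j$ for rationals $\mu_j$. By Dirichlet's principle, trying $q=1,\ldots,Q$ yields $q\mu_j=p_j+\varepsilon_j$ with integers $p_j$ and $\sum_j|\varepsilon_j|\le1/2$. The affine function

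$$qG+\sum_j\varepsilon_jF_j\tag{3}$$

has gradient $qg-\sum_jp_j\nabla F_j$. This vector is integral. It is independent of the $\nabla F_j$, because its inner product with $z$ is $q\neq0$. Define $F_t$ by rounding down the constant term of (3). Then (2) holds.

The coefficients of $G$ are at most $M$ in absolute value, so by (3) and induction those of $F_t$ are at most $2QM+2$. Each step therefore takes $poly(\log n)$ time, whether or not the guess fits a vertex.

*Recovering the vertices.* Induction using (2) gives $|F_t(v)|\le4Q+2+n/2^h$ for all integers $h\ge0$ and $t>hd$. Take $h=\lceil\log_2n\rceil$. Every vertex fitted by the guess then solves one of the constantly many nonsingular linear systems

$$F_{hd+j}(x)=b_j\quad(j=1,\ldots,d),\qquad b_j\in\mathbb Z,\ |b_j|\le4Q+3.$$

Solve these systems for all guesses, and let $T$ be the set of solutions that lie in $c$. Then $\mathrm{vert}(c)\subseteq T\subseteq c$ and $|T|=poly(\log n)$. Scanning $T$ answers any optimization query for $c$, so Theorem 3.2 yields $\mathrm{vert}(c)$. ∎

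**Theorem 4.5.** [9, Theorem 4.7] *For fixed $d\ge1$, the class $\mathrm{HALFSPACE}_n^d$ is learnable in $poly(\log n)$ time with*

$$O\bigl((\log n)^{(d-1)\lfloor d/2\rfloor+d}\bigr)$$

*membership queries. The output is a list of integers $w_1,\ldots,w_d,t$ such that the target is $\{x\in X\mid w\cdot x\ge t\}$.*

**Proof:** By Theorem 4.3 with $k=1$, we can find $\mathrm{vert}(c)$ with $O((\log n)^{(d-1)\lfloor d/2\rfloor+1})$ disjointness queries, each about a halfspace $H$ with small coefficients. If $H$ meets $c$, then so does $\mathrm{vert}(H)$, because the linear form defining $c$ attains its maximum over $H$ at a vertex. To answer the query, we list $\mathrm{vert}(H)$ by Lemma 4.4 and ask a membership query at each of its points. By Lemma 4.2 there are $O((\log n)^{d-1})$ of them.

The complement $X\setminus c$ is also a halfspace, so the same procedure with negated answers finds $\mathrm{vert}(X\setminus c)$. Lemma 4.1 now gives $s$, and we output $w=\nabla s$ and $t=1-s(0)$. ∎

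## 5 Related results

The results of [9] on boxes and on the teaching dimension follow as they do there. A box in general position is an intersection of $2d$ halfspaces, and every halfspace over $X$ is cut out by a sufficiently large box. So Theorem 4.3 with $\alpha=0$ learns such boxes with proper queries. Also, any halfspace that agrees with a halfspace $c$ on $\mathrm{vert}(c)\cup\mathrm{vert}(X\setminus c)$ equals $c$. By Lemma 4.2 this is a teaching set of size $O((\log n)^{d-1})$, and the proof of Theorem 4.5 computes it.

## 6 Discussion and open problems

Beyond the basic facts about polyhedra, the proofs use only linear algebra, Euclid's algorithm and the pigeonhole principle. The bounds obtained are those of [9]. We do not recover the later improvements to the number of membership queries [10, 17], or the exact order $\Theta((\log n)^{d-2})$ of the teaching dimension for $d\ge2$ [2].

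As in [9], the degree of the polynomial running times depends on $d$. In Lemma 4.4 the candidate set costs a factor $(\log n)^{2d+1}$, because all guesses are tried, although $O((\log n)^{d-1})$ of them suffice to fit every vertex. Can the useful guesses be generated directly by an equally simple method?
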